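# Memory Capacity of Matrix Recurrent Networks, One Readout at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks with matrix representation keep an $N\times N$ state in place of a state vector. Renanse, Sharma and Chandra bounded the relative Fisher memory capacity of such a linear network by $N^2$. In this paper, we prove their bound in two paragraphs, directly from the definition of Fisher information. By the Cauchy–Schwarz inequality, one linear readout of the state holds at most one unit of memory, and by the Gram–Schmidt process the state consists of $N^2$ independent readouts. No covariance matrix is computed, and no trace identity or eigenvalue bound is used. The closed form for the capacity in the original paper differs from the Fisher information of the network, and the argument covers both quantities. We also show that the best constant is $N^2$ for the Fisher information and $N$ for the closed form.

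## 1. Introduction

A recurrent neural network (RNN) has to keep its whole input history in a state of fixed size. When noise enters at every step, the amount that survives can be measured by the Fisher information that the present state carries about past inputs. Ganguli, Huh and Sompolinsky [1] introduced this measure and showed that a linear network of $d$ neurons holds at most $d$ times the information delivered in one step.

Matrix neural networks [2, 3] preserve the row and column structure of their data by using bilinear maps $X\mapsto U^TXV$. Renanse, Sharma and Chandra [4] studied the Fisher memory of their recurrent version. Their main bound, *Capacity of General Networks* [4, Theorem 3], says that the relative capacity of an $N\times N$ state is at most $N^2$, whether or not $U$ and $V$ are normal.

In this paper, we give a simpler proof of that bound. The earlier proofs first find a matrix formula for the information at each delay and then estimate its sum. We sum over delays first, for a single scalar readout, where the estimate is immediate. The formula is then never needed.

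Section 2 reviews the earlier arguments and fixes the model. Section 3 contains the proof. Section 4 treats the closed form used in [4], Section 5 determines the best constants, and Section 6 is a discussion.

## 2. Background

### 2.1. Earlier Bounds on Memory Capacity

The proof in [4] computes the Kullback–Leibler divergence between matrix Gaussian laws and extracts a closed form for the memory curve. It then introduces two spatio-temporal Fisher matrices and applies a chain of trace inequalities.

The shortest earlier route known to us is to flatten the state and follow [1]. With $A=V^T\otimes U^T$, $w=\operatorname{vec}W$ and noise variance $\varepsilon$, in the notation of Section 2.2, its steps are as follows.

1. Compute the state covariance $C=\varepsilon\sum_k A^kA^{kT}$.
2. Derive the information at delay $k$, namely $w^TA^{kT}C^{-1}A^kw$.
3. Form the spatial Fisher matrix $\sum_k A^{kT}C^{-1}A^k$.
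4. Show by cyclicity of the trace that its trace is $N^2/\varepsilon$.
5. Bound its largest eigenvalue by its trace, using positive semidefiniteness.

Lee [5, Section 3.1] gives a recent finite-horizon account of this argument and interprets it through an orthogonal projector. Another route passes through the comparison by Tiňo and Rodan [6] between Fisher memory and Jaeger's reconstruction capacity [7].

The idea of orthonormalizing the state is borrowed from work on that other capacity, where it is combined with Bessel's inequality for a random white input. See Jaeger [7], Dambre et al. [8] and, for a short recent version, Jeon and Kim [9, Proposition 4]. Here the input is a deterministic parameter, and we orthonormalize with respect to the noise.

### 2.2. The Matrix Network and Its Fisher Memory Curve

The linear network of [4] is

$$X(n)=U^TX(n-1)V+Ws(n)+Z(n),\tag{1}$$

where $U,V,W\in\mathbb R^{N\times N}$ and $s$ is a bounded scalar signal. The noise matrices $Z(n)$ are independent with law $\mathcal{MN}(0,\varepsilon_1I,\varepsilon_2I)$. Equivalently, all their entries are independent centered Gaussians of variance $\varepsilon=\varepsilon_1\varepsilon_2>0$.

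We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|^2=\langle A,A\rangle=\operatorname{Tr}(A^TA)$. The operator norm is $\|A\|_{\rm op}$, and $U^{kT}$ means $(U^k)^T$.

Fix $n$, and put $X=X(n)$, $s_k=s(n-k)$, $Z_k=Z(n-k)$ and $\partial_k=\partial/\partial s_k$. Iterating Eq. (1) gives

$$X=\sum_{k\ge0}U^{kT}(Ws_k+Z_k)V^k.\tag{2}$$

The series converges in mean square when the spectral radii satisfy $\rho(U)\rho(V)<1$, which we assume. This is no restriction, since otherwise its noise terms do not tend to zero. For a network started from zero finitely many steps ago, the sum is finite and the proof below needs no condition on $U,V$.

**Definition 1 (Memory Capacity [1, 4]).** The Fisher memory curve and the memory capacity of $X$ are

$$J(k)=\mathbb E\big[-\partial_k^2\log p(X\mid s)\big],\qquad J_{tot}=\sum_{k\ge0}J(k).$$

For $W\ne0$, the *relative capacity* is $J_{tot}$ divided by $\|W\|^2/\varepsilon$, the information in a single input $Ws_0+Z_0$.

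## 3. Capacity of General Networks

**Theorem 1 (The $N^2$ Bound).** *The memory capacity of the network in Eq. (1) satisfies*

$$J_{tot}\le\frac{N^2}{\varepsilon_1\varepsilon_2}\operatorname{Tr}(W^TW).\tag{3}$$

*That is, its relative capacity is at most $N^2$.*

*Proof.* Call $y=\langle B,X\rangle$, for a fixed matrix $B$, a *readout*. By Eq. (2), $y=\sum_k\langle A_k,Ws_k+Z_k\rangle$ for some fixed matrices $A_k$ with $A_0=B$. Hence $\partial_k\mathbb Ey=\langle A_k,W\rangle$ and $\operatorname{Var}y=\varepsilon\sum_k\|A_k\|^2$, and Cauchy–Schwarz gives

$$\sum_k(\partial_k\mathbb Ey)^2\le\frac{\|W\|^2}{\varepsilon}\operatorname{Var}y.\tag{4}$$

The variance is positive for $B\neq0$ and does not depend on $s$. So Gram–Schmidt turns the entries of $X$ into uncorrelated readouts $y_1,\dots,y_{N^2}$ of variance one, by an invertible linear map that does not depend on $s$. Being jointly Gaussian, they are independent, and $-\log p(X\mid s)=\frac12\sum_a(y_a-\mathbb Ey_a)^2+\text{const}$. Each mean is affine in $s_k$, so differentiating twice gives

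$$J(k)=\sum_{a=1}^{N^2}(\partial_k\mathbb Ey_a)^2.\tag{5}$$

Now sum over $k$ and apply Eq. (4) to each $y_a$. ∎

**Remark 1.** Compared with the five steps in Section 2.1, Gram–Schmidt does the work of step 2, using only the one-dimensional Gaussian density. The scalar inequality (4) replaces the other four steps. We never have to identify the matrices $A_k$, so $U$ and $V$ do not appear in the proof.

The argument uses only the fact that signal and noise pass through the same linear map. We record this for later use. A trace bound of similar generality appears in [5, Proposition 5.1].

**Corollary 1.1 (Other Linear States).** *Let $L_k$ be fixed linear maps on $\mathbb R^{N\times N}$ with $L_0=\mathrm{id}$ and $\sum_k\|L_k\|_{\rm op}<\infty$. Let $G$ be a Gaussian matrix, possibly zero, that is independent of the $Z_k$ and whose law does not depend on $s$. Then Eq. (3) holds for the state*

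$$\sum_kL_k(Ws_k+Z_k)+G.$$

*Proof.* A readout has the same form as before, with the additional term $\langle B,G\rangle$. This term leaves $\partial_k\mathbb Ey$ unchanged and adds a nonnegative constant to $\operatorname{Var}y$. Thus Eq. (4) still holds, and the second paragraph of the proof is unchanged. ∎

## 4. The Effect of a Separable Covariance

In [4], the capacity is evaluated through the closed form

$$\widetilde J_{tot}=\sum_{k\ge0}\operatorname{Tr}\big(\Sigma^{-1}V^{kT}W^TU^k\Psi^{-1}U^{kT}WV^k\big)=\sum_{k\ge0}\big\|\Psi^{-1/2}U^{kT}WV^k\Sigma^{-1/2}\big\|^2,\tag{6}$$

where

$$\Psi=\varepsilon_1\sum_{k\ge0}U^{kT}U^k,\qquad \Sigma=\varepsilon_2\sum_{l\ge0}V^{lT}V^l.$$

These series require $\rho(U),\rho(V)<1$, which we assume whenever $\widetilde J_{tot}$ appears.

This expression is not in general the $J_{tot}$ of Definition 1. For example, take $N=1$, $U=0$, $V=\frac12$ and $W=\varepsilon_1=\varepsilon_2=1$. Then $X=s_0+Z_0$ and $J_{tot}=1$. However, $\Psi=1$ and $\Sigma=\frac43$, so $\widetilde J_{tot}=\frac34$. The theorem of [4] therefore has two readings, and the same argument proves the second one.

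**Corollary 1.2 (The Closed Form).** *Eq. (3) also holds with $\widetilde J_{tot}$ in place of $J_{tot}$.*

*Proof.* Let $G=\sum_{k\ne l}U^{kT}Z_{kl}V^l$, where the $Z_{kl}$ are fresh independent copies of a noise matrix $Z$. The entries $(i,j)$ and $(i',j')$ of $U^{kT}ZV^l$ have covariance

$$\varepsilon\,(U^{kT}U^k)_{ii'}(V^{lT}V^l)_{jj'}.$$

The state $X$ supplies the terms with $k=l$ and $G$ supplies the others. So the corresponding entries of $X+G$ have covariance $\Psi_{ii'}\Sigma_{jj'}$, and the entries of $\Psi^{-1/2}(X+G)\Sigma^{-1/2}$ are uncorrelated with variance one. With these readouts, Eq. (5) shows that the capacity of $X+G$ is $\widetilde J_{tot}$. Corollary 1.1 applies. ∎

**Remark 2.** This also locates the discrepancy. Assigning the row and column covariances $\Psi,\Sigma$ to the state, as in [4, Theorem 1], amounts to adding the extra noise $G$.

## 5. Sharpness of the Bounds

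The proof is complete under both readings, and this section is not needed for it. We now ask whether the constant can be lowered.

Vector networks approach their bound with an amplifying delay line [1]. For $N\ge2$, a delay line of length $N^2$ is not available here: if $X\mapsto U^TXV$ is nilpotent, then so is $U$ or $V$, and the $N$th power of the map already vanishes. A different construction approaches the bound.

**Theorem 2 (Best Constant for the Fisher Information).** *For every $N$, the supremum of the relative capacity over $W\neq0$ and $\rho(U),\rho(V)<1$ is $N^2$. For $N\ge2$ it is not attained.*

The proof is in Appendix A. The closed form behaves differently.

**Theorem 3 (Best Constant for the Closed Form).** *We have*

$$\widetilde J_{tot}\le\frac N\varepsilon\|W\|_{\rm op}^2\le\frac N\varepsilon\operatorname{Tr}(W^TW),$$

*and the factor $N$ cannot be lowered in either bound on $\widetilde J_{tot}$.*

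*Proof.* Put $P_k=\Psi^{-1/2}U^{kT}$ and $Q_k=V^k\Sigma^{-1/2}$. By the definitions of $\Psi$ and $\Sigma$,

$$\sum_kP_kP_k^T=I/\varepsilon_1,\qquad \sum_kQ_k^TQ_k=I/\varepsilon_2.$$

The first identity gives $\|P_k\|_{\rm op}^2\le1/\varepsilon_1$, and the trace of the second gives $\sum_k\|Q_k\|^2=N/\varepsilon_2$. Therefore

$$\widetilde J_{tot}=\sum_k\|P_kWQ_k\|^2\le\sum_k\|P_k\|_{\rm op}^2\|W\|_{\rm op}^2\|Q_k\|^2\le\frac N\varepsilon\|W\|_{\rm op}^2.$$

For sharpness, we use a delay line on each side. Let $Se_i=e_{i+1}$ for $i<N$ and $Se_N=0$. Take $U=V=gS^T$ and $W=e_1e_1^T$, so that both norms of $W$ equal one. For $0\le k<N$ we have $U^{kT}WV^k=g^{2k}e_{k+1}e_{k+1}^T$. The matrix $\Psi/\varepsilon_1=\Sigma/\varepsilon_2$ is diagonal, with $(k+1)$th entry $1+g^2+\dots+g^{2k}$. Hence, as $g\to\infty$,

$$\varepsilon\widetilde J_{tot}=\sum_{k=0}^{N-1}\left(\frac{g^{2k}}{1+g^2+\dots+g^{2k}}\right)^2\longrightarrow N.\qquad∎$$

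## 6. Discussion and Future Work

The factor $N^2$ counts independent readouts, each of which holds at most the information delivered in one step. The connectivity decides how much of that allowance is used and how it is spread over the past.

The same count applies to the queue-memory network of [4, Section 3], for which no general bound was obtained there. That network adds $\sum_{t=1}^p\alpha_tX(n-1-t)$ to the right side of Eq. (1). Suppose the weights $\alpha_t$ are fixed, and the network is either stable or started from zero finitely many steps ago. Then $X(n)$ has the form in Corollary 1.1 with $G=0$, so its relative capacity is at most $N^2$ for every queue length $p$.

Like the theorem it proves, our argument is limited to linear dynamics with Gaussian noise. It does not cover saturating activations or read weights that depend on the state. The networks in Appendix A also approach $N^2$ through unbounded amplification. It would be useful to know the best capacity of a matrix network when the size of its state is constrained.

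## Appendix A. Proof of Theorem 2

We choose a network in which, after a change of coordinates, almost all the noise enters along $W$. The limit is then the known calculation of full reconstruction capacity for controllable linear networks [7, 10, 11], which we carry out in full.

Let every entry of $W$ be $1/N$, so that $W=W^T=W^2$ and $\|W\|=1$. For $\delta>0$, put

$$T=W+\delta(I-W),\qquad D=\operatorname{diag}(2^{-1},\dots,2^{-N}),\qquad F=\operatorname{diag}(3^{-1},\dots,3^{-N}).$$

The matrix $T$ is symmetric and invertible, and $TWT=W$. Choose $U^T=T^{-1}DT$ and $V=TFT^{-1}$, whose spectral radii are $\frac12$ and $\frac13$. By Eq. (2),

$$TXT=\sum_kD^k(Ws_k+TZ_kT)F^k.$$

We view $TXT$ as a vector indexed by pairs $(i,j)$ and put $\lambda_{ij}=2^{-i}3^{-j}$. Its mean is $\sum_ks_km_k$ and its covariance is $C_\delta$, where

$$(m_k)_{ij}=\frac{\lambda_{ij}^k}{N},\qquad (C_\delta)_{ij,i'j'}=\varepsilon\,\frac{(T^2)_{ii'}(T^2)_{jj'}}{1-\lambda_{ij}\lambda_{i'j'}}.$$

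As $\delta\to0$ we have $T^2\to W$, and so $C_\delta\to C_0:=\varepsilon\sum_km_km_k^T$. The $N^2$ numbers $\lambda_{ij}$ are distinct. By the Vandermonde determinant, $m_0,\dots,m_{N^2-1}$ form a basis, so $C_0$ is invertible.

Eq. (5), applied to the coordinates of $C_\delta^{-1/2}\operatorname{vec}(TXT)$, gives $J(k)=m_k^TC_\delta^{-1}m_k$. Consequently,

$$\varepsilon J_{tot}=\operatorname{Tr}(C_\delta^{-1}C_0)\longrightarrow N^2\qquad(\delta\to0).$$

Together with Theorem 1, this determines the supremum.

Finally, suppose that equality holds in Eq. (3) for some network with $W\neq0$. Then equality holds in Eq. (4) for each $y_a=\langle B_a,X\rangle$, and hence in Cauchy–Schwarz for each $k$. The term $k=0$ forces every $B_a$ to be a multiple of $W$. Since the $B_a$ form a basis of $\mathbb R^{N\times N}$, this requires $N=1$. ∎
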